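# How Many Steps Does Fabs Take? Sharp Bounds for Stagewise Paths with Nonconvex Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The forward and backward stagewise (Fabs) algorithm traces an adaptive Lasso path for a nonconvex loss by coordinate steps of size $\varepsilon$. Its cost has been assessed on the premise that it takes $O(1/\varepsilon)$ steps. This study shows that the premise depends on a tolerance $\xi$, present in the original BLasso algorithm and absent from Fabs. Without the tolerance, for every $\alpha$ there is a fixed data set on which Fabs takes more than $\varepsilon^{-\alpha}$ steps for all small $\varepsilon$. This holds for both the smoothed partial rank loss and the smoothed 0–1 loss. With the tolerance, the number of steps in a bounded region is $O(1/\varepsilon+\varepsilon/\xi)$ for every loss that has a Lipschitz gradient and is definable in an o-minimal structure. The bound is uniform over definable families, is sharp in that sense, and requires no convexity or nondegeneracy. Taking $\xi$ of order $\varepsilon^2$ yields $O(\varepsilon)$-approximate solutions along the entire path in an optimal $O(1/\varepsilon)$ steps.

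**Keywords:** Forward and backward stagewise; Adaptive Lasso; Nonconvex loss; Iteration complexity; O-minimal structure

## 1. Introduction

Penalized estimates are usually needed over a range of tuning parameters. For a loss $L$ on $\mathbb R^p$ and weights $w_l>0$, the adaptive Lasso objective is

$$Q(\beta;\lambda)=L(\beta)+\lambda\sum_{l=1}^p w_l|\beta_l|. \tag{1}$$

The Fabs algorithm of Shi et al. (2018) moves one coordinate at a time by a fixed amount, and lowers $\lambda$ when its candidate moves no longer help. It adapts BLasso (Zhao and Yu, 2007) to nonconvex losses. The cost of one step is easy to compute. For the number of steps, Shi et al. (2018, Section 4.1) adopt from Zhao and Yu the rough count $O(1/\varepsilon)$. This amounts to assuming that the length of the path stays bounded as $\varepsilon\to0$. Since steps can be undone, the assumption needs justification.

The available results do not supply one. If each step lowers the objective by $\xi$, the usual descent argument gives $O(1/\xi)$ steps, which is $O(\varepsilon^{-2})$ at best when accuracy $O(\varepsilon)$ is required. Better bounds for entire paths use convexity (Mairal and Yu, 2012) or restricted curvature conditions (Wang et al., 2014).

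For a single nonconvex objective, o-minimal geometry gives more. Bounded gradient trajectories of definable functions have bounded length (Kurdyka, 1998), uniformly in families (D'Acunto and Kurdyka, 2021). Along bounded gradient descent iterates, the smallest gradient norm after $t$ iterations is $o(1/t)$ (Josz, 2023). Applied separately at $1/\varepsilon$ values of $\lambda$, such bounds again give the exponent 2. For moving problems, Daniilidis and Drusvyatskiy (2017) bound the length of trajectories swept by a definable moving set, and Agostiniani and Rossi (2017) study slowly driven gradient flows with isolated critical points. Neither setting covers Fabs, whose schedule for $\lambda$ depends on its own history and whose stationary points may form continua.

In this article, we ask how many steps Fabs takes, and give three answers.

1. With a tolerance $\xi>0$, it takes $O(1/\varepsilon+\varepsilon/\xi)$ steps, uniformly over any definable family of smooth losses (Theorem 1).
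2. This dependence on $\varepsilon$ and $\xi$ cannot be improved (Theorem 2).
3. As published, with $\xi=0$, it can exceed any given power of $1/\varepsilon$ on a fixed data set, for the very losses it was designed for (Theorem 3).

Section 2 reviews the algorithm. Section 3 gives the general bounds, and Section 4 applies them to the smoothed partial rank (SPR) and smoothed 0–1 losses. Section 5 is a discussion. Proofs are in the appendices.

## 2. The Fabs algorithm

Using $w_l\beta_l$ as the variables turns both (1) and Fabs into their unweighted versions. We therefore take $w_l=1$. Let $e_l$ be the $l$th unit vector, $\mathbf 1$ the vector of ones, and $B_R=\{\beta:\|\beta\|_1\le R\}$. We assume that $L$ is $C^1$ and that

$$\|\nabla L(\beta)-\nabla L(\beta')\|_\infty\le m\|\beta-\beta'\|_1\qquad(\beta,\beta'\in B_R). \tag{2}$$

**Algorithm 1** (Fabs with step size $\varepsilon>0$, tolerance $\xi\ge0$ and lower limit $\lambda_{\min}\ge0$)

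*Step 1 (Initialization).* Let $j$ maximize $|\nabla_jL(0)|$. Set
$$\beta^0=-\varepsilon\,\mathrm{sign}(\nabla_jL(0))e_j,\qquad \lambda^0=[L(0)-L(\beta^0)]/\varepsilon .$$

*Step 2 (Backward and forward steps).* For $t=0,1,\dots$, as long as $\lambda^t>\lambda_{\min}$:

2.1. If $\beta^t\ne0$, let $j$ maximize $\mathrm{sign}(\beta^t_j)\nabla_jL(\beta^t)$ over the nonzero coordinates, and put $\beta'=\beta^t-\varepsilon\,\mathrm{sign}(\beta_j^t)e_j$. If $Q(\beta';\lambda^t)<Q(\beta^t;\lambda^t)-\xi$, set $\beta^{t+1}=\beta'$ and $\lambda^{t+1}=\lambda^t$.

2.2. If no backward step was taken, let $j$ maximize $|\nabla_jL(\beta^t)|$ and set
$$\beta^{t+1}=\beta^t-\varepsilon\,\mathrm{sign}(\nabla_jL(\beta^t))e_j,\qquad 
\lambda^{t+1}=\min\Big\{\lambda^t,\frac{L(\beta^t)-L(\beta^{t+1})-\xi}{\varepsilon}\Big\}.$$

Ties go to the smallest index, and $\mathrm{sign}(0)=1$. The case $\xi=0$ is the published algorithm. The tolerance is inserted where Zhao and Yu (2007) have it in BLasso. Let $T_R$ be the supremum of the $t$ such that $\beta^0,\dots,\beta^t$ are produced and lie in $B_R$, with $T_R=0$ if $\varepsilon>R$.

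**Definition 1**—For $\lambda\ge0$, let $r(\beta,\lambda)=\max\{0,r^-,r^+\}$, where
$$r^-(\beta,\lambda)=\max_{l:\beta_l\ne0}\{\lambda+\mathrm{sign}(\beta_l)\nabla_lL(\beta)\},\qquad r^+(\beta,\lambda)=\|\nabla L(\beta)\|_\infty-\lambda ,$$
and $r^-(0,\lambda)=-\infty$. We call $\beta$ a *$\delta$-approximate solution* at $\lambda$ if $r(\beta,\lambda)\le\delta$.

This is the notion used by Shi et al. (2018). It says that $|\nabla_lL+\lambda\,\mathrm{sign}(\beta_l)|\le\delta$ when $\beta_l\ne0$, and $|\nabla_lL|\le\lambda+\delta$ when $\beta_l=0$. Whenever Algorithm 1 is discussed, we take

$$\delta=\xi/\varepsilon+m\varepsilon/2. \tag{3}$$

**Lemma 1**—Suppose that a forward step leads from $(\beta,\lambda)$ to $(\beta^+,\lambda^+)$, with $\beta,\beta^+\in B_R$.

1. If $\lambda^+<\lambda$, then $r(\beta,\lambda')\le\delta$ for every nonnegative $\lambda'\in[\lambda^+,\lambda]$.
2. Suppose that $\xi>0$ and $\lambda^+\ge0$, and put $\bar r=\max\{\delta,r^+(\beta,\lambda^+)\}$. Then $Q(\beta;\lambda^+)-Q(\beta^+;\lambda^+)\ge\xi\bar r/\delta$, and $r(\cdot,\lambda^+)\le3\bar r$ on the segment $[\beta,\beta^+]$.

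The origin is $\delta$-approximate for nonnegative $\lambda\ge\lambda^0$, because $\lambda^0\ge\|\nabla L(0)\|_\infty-m\varepsilon/2$. Hence a run that stays in $B_R$ and stops supplies a $\delta$-approximate solution for every $\lambda\ge\lambda_{\min}$.

**Remark 1**—Lemma 1(1) is the part of Theorem 1 of Shi et al. (2018) that we need. That theorem is stated for all iterates, but some restriction is necessary. For $L(\beta)=-\beta-\beta^2/2$ on $\mathbb R$ and $\xi=0$, one finds $r(\beta^t,\lambda^t)=(t+1/2)\varepsilon$.

## 3. The number of steps

### 3.1. Upper bound

A family $\{L_\theta\}$, with $\theta$ ranging over a subset of a Euclidean space, is *definable* if $(\theta,\beta)\mapsto L_\theta(\beta)$ is definable in an o-minimal structure on the real field. This includes semialgebraic families. By Wilkie (1996), it also includes families given by finite formulas in arithmetic operations, inequalities, $\exp$ and $\log$. The parameter $\theta$ may contain the data and the weights.

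The main tool does not refer to any algorithm.

**Proposition 1**—For each definable family of $C^1$ losses there is a constant $C$ such that the following hold for every member and all $R,\delta>0$.

1. For $\lambda\ge0$, let $s_\lambda(v)=\min\{r(\beta,\lambda):\beta\in B_R,\ Q(\beta;\lambda)=v\}$. Then
$$\int_{Q(B_R;\lambda)}\frac{dv}{s_\lambda(v)}\le CR .$$
2. Let $\mu_0>\dots>\mu_K\ge0$ and $u_0,\dots,u_{K+1}\in B_R$ satisfy
$$D_i:=Q(u_i;\mu_i)-Q(u_{i+1};\mu_i)\ge0\qquad(0\le i\le K),$$
$$r(u_i,\lambda)\le\delta\quad\text{for all }\lambda\in[\mu_i,\mu_{i-1}]\qquad(1\le i\le K).$$
Then there is a set $J$ of at most $C$ indices such that $\sum_{i\notin J}D_i\le CR\delta$.

Part 1 is the known talweg estimate (Bolte et al., 2010; D'Acunto and Kurdyka, 2021), adapted to the $\ell_1$ penalty. Part 2 is the new ingredient. It concerns any method that descends at fixed $\lambda$ and lowers $\lambda$ only at approximate solutions. Apart from a bounded number of jumps, all the descent of such a method adds up to $O(\delta)$, however many values of $\lambda$ it uses.

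The proof arranges the near-critical values of $Q$ in finitely many bands. Their thinness is a quantitative Sard property in the sense of Yomdin (1983). Ding (2026) uses related devices in a study of non-oscillation of gradient trajectories: levels that can be crossed only downward, and differentiation along definable sections.

**Theorem 1**—For each definable family of $C^1$ losses there is a constant $C$ such that, for every member satisfying (2) and all $R,\varepsilon,\xi>0$,

$$T_R\le CR\Big(\frac1\varepsilon+\frac{m\varepsilon}{\xi}\Big). \tag{4}$$

In particular, $\xi=m\varepsilon^2$ gives $\delta=3m\varepsilon/2$ and $T_R\le2CR/\varepsilon$.

**Remark 2 (Optimality)**—A nonzero vector is $\delta$-approximate only on a $\lambda$-interval of length at most $2\delta$. Covering an interval of length $\ell$ below $\|\nabla L(0)\|_\infty-\delta$ therefore requires at least $\ell/(2\delta)$ distinct vectors. Thus any method that lists $O(\varepsilon)$-approximate solutions along the path needs order $1/\varepsilon$ of them.

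**Remark 3 (Connection with BLasso)**—BLasso selects its backward and forward moves by comparing loss values. The proof of Lemma 1 covers this rule too, so Theorem 1 also holds for BLasso, with convex or nonconvex losses.

### 3.2. Sharpness

**Theorem 2**—Let $k\ge2$ and $\lambda_{\min}<1$. There are constants $c,m>0$ and a semialgebraic family of $C^2$ losses on $\mathbb R^{2k}$, all satisfying (2) on the whole space, with the following property. Whenever $0<\varepsilon\le c$ and $0\le\xi\le c\varepsilon^2$, some member has
$$T_1\ge c\min\{\varepsilon/\xi,\ \varepsilon^{-k}\}.$$

So (4) is sharp for $\xi=\varepsilon^a$ with any $a>2$, on taking $k\ge a-1$. On the other side, when $\lambda$ is lowered we have $r(\beta,\lambda^+)\ge\xi/\varepsilon-m\varepsilon/2$, by (B.1) below. Hence $\varepsilon^2$ is the only order of tolerance that guarantees both accuracy $O(\varepsilon)$ in Lemma 1(1) and a uniform $O(1/\varepsilon)$ step count.

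### 3.3. Warm starts

Proposition 1 also bounds the total cost of the usual grid method.

**Corollary 1**—Let $L$ belong to a definable family of $C^1$ losses, with $\nabla L$ being $\bar m$-Lipschitz on $B_R$ in the Euclidean norm. Let $\mu_0>\dots>\mu_K\ge0$ have gaps at most $\delta/2$. At each $\mu_i$ in turn, run the proximal gradient method with step $1/\bar m$ from the current point until $r\le\delta/2$. If the iterates stay in $B_R$, the total number of iterations is at most $K+1+C\bar mR/\delta$, where $C$ depends only on the family.

For a fixed range of $\lambda$, the average number of iterations per grid point thus stays bounded as $\delta\to0$.

## 4. Application to the SPR and smoothed 0–1 losses

Let $S(u)=1/(1+e^{-u})$. With covariates $X_i$, responses $y_i$, event indicators $\Delta_i$ and bandwidth $\sigma$, the two losses treated by Shi et al. (2018) are

$$L(\beta)=-\frac1{n(n-1)}\sum_{i\ne j}\Delta_jI(y_i\ge y_j)\,S\Big(\frac{(X_i-X_j)^\top\beta}{\sigma}\Big), \tag{5}$$

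$$L(\beta)=\frac1n\sum_{i=1}^nS(-y_iX_i^\top\beta),\qquad y_i=\pm1. \tag{6}$$

The weights are absorbed by dividing the $l$th covariate by $w_l$. Since $|S''|<1/10$, the Cauchy–Schwarz inequality gives (2) on all of $\mathbb R^p$. For (5) one may take $m$ to be the largest sample variance of a covariate divided by $5\sigma^2$. For (6) one may take $m=\max_l\sum_iX_{il}^2/(10n)$.

**Corollary 2**—For either loss, let $\xi=m\varepsilon^2>0$ and $\lambda_{\min}>0$. Then Algorithm 1 stops after at most
$$1+\frac{C(n,p)}{\lambda_{\min}\,\varepsilon}$$
steps, and supplies a $(3m\varepsilon/2)$-approximate solution for every $\lambda\ge\lambda_{\min}$. The constant $C(n,p)$ does not depend on the data, the weights or $\sigma$.

Without the tolerance, the conclusion fails even if the constant may depend on the data.

**Theorem 3**—Let $k\ge2$, $\alpha<k$ and $p=3k+2$. For each of (5) and (6), and any given weights and bandwidth, there is a data set with $\nabla L(0)\neq0$ that has the following property. If $\xi=0$ and $\lambda_{\min}<\|\nabla L(0)\|_\infty$, then for all sufficiently small $\varepsilon$ the algorithm takes more than $\varepsilon^{-\alpha}$ steps before it first lowers $\lambda$. These steps lie in a ball about the origin whose radius tends to zero with $\varepsilon$.

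Eight covariates already give any exponent below 2. The construction is a nested counter, in the spirit of Klee and Minty (1972). A pair of coordinates moving along a diagonal must zigzag on the lattice, so its difference alternates between $0$ and $\varepsilon$. The loss uses this difference to reverse the direction of a second pair. The second pair then makes a long sweep for each step of the first, and drives a third pair in the same way.

**Remark 4**—The exponent in Theorem 3 has the right order in $p$. Let $\xi=0$. The forward move from a lattice point is determined by that point, so $\lambda$ is lowered at most once from each point. At fixed $\lambda>0$ no point recurs: no step raises $Q$, backward steps strictly lower $Q$, and forward steps strictly lower $L$. Hence $T_R=O(\varepsilon^{-2p})$ for every loss. For $p=3k+2$, the worst exponent for (5) and (6) lies between $(p-2)/3$ and $2p$.

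## 5. Discussion

We have shown that Fabs needs a tolerance to be guaranteed an $O(1/\varepsilon)$ step count, and that $m\varepsilon^2$ is a suitable choice. For the SPR and smoothed 0–1 losses, this tolerance is computable from the data and requires no extra function evaluations. It changes the accuracy bound (3) only by a factor of three.

The results have limits. The constant in Theorem 1 is not explicit, and we make no claim about its growth with $n$ and $p$. In Theorem 2 the member of the family depends on $\varepsilon$ and $\xi$. The data sets in Theorem 3 are fixed, but they are specially constructed and the theorem assumes exact arithmetic. They do not suggest that Fabs is slow on typical data.

## Appendix A. Facts on definable families

We use the following standard facts (van den Dries, 1998, Chapters 3, 6 and 7). Sets and maps described by first-order formulas in definable objects are definable. In particular, so are $\nabla L$ and $r$.

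**(O1) Choice.** One can select a point from each member of a definable family of nonempty sets, definably in the parameter.

**(O2) Finiteness.** The members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of connected components.

**(O3) Monotonicity.** For a definable family of maps $\gamma$ from subsets of $\mathbb R$ to $\mathbb R^d$, there is an $N$ such that each domain splits into at most $N$ points and $N$ open intervals with the following property. On each interval $\gamma$ is $C^1$, and every coordinate of $\gamma$ and of $\gamma'$ is always positive, always negative or always zero.

## Appendix B. Proofs

### Proof of Lemma 1

By (2), the first-order expansion of $L$ over one step inside $B_R$ has error at most $m\varepsilon^2/2$. If $\beta\ne0$, the backward candidate was rejected, so $-\xi\le-\varepsilon r^-(\beta,\lambda)+m\varepsilon^2/2$. Thus $r^-(\beta,\lambda')\le\delta$ for all $\lambda'\le\lambda$. This is trivial if $\beta=0$.

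Write $\beta^+=\beta+\varepsilon se_j$ with $s=\pm1$, and $G=L(\beta)-L(\beta^+)$. Then

$$\varepsilon\|\nabla L(\beta)\|_\infty-m\varepsilon^2/2\ \le\ G\ \le\ -\varepsilon s\nabla_jL(\beta)+m\varepsilon^2/2. \tag{B.1}$$

Both (B.1) and the bound on $r^-$ remain true if moves are selected by loss values.

1. Here $\lambda^+=(G-\xi)/\varepsilon\ge\|\nabla L(\beta)\|_\infty-\delta$. So $r^+(\beta,\lambda')\le\delta$ for all $\lambda'\ge\lambda^+$.

2. The decrease of $Q(\cdot;\lambda^+)$ is at least
$$G-\lambda^+\varepsilon\ge\max\{\xi,\ \varepsilon r^+(\beta,\lambda^+)-m\varepsilon^2/2\}.$$
If $\bar r=\delta$, the first term equals $\xi\bar r/\delta$. Otherwise the second is at least $\bar r(\varepsilon-m\varepsilon^2/(2\delta))=\xi\bar r/\delta$.

Along the segment, each partial derivative changes by at most $m\varepsilon\le2\delta$. Hence $r^+\le3\bar r$ there. Since $\beta\in\varepsilon\mathbb Z^p$, no coordinate reverses sign, so the terms of $r^-$ indexed by the support of $\beta$ are at most $3\delta$. If $\beta_j=0$, there is one new term. By (B.1) and $\lambda^+\le G/\varepsilon$, it is at most $\lambda^++s\nabla_jL(\beta)+m\varepsilon\le3m\varepsilon/2\le3\delta$. ∎

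### Proof of Proposition 1

The function $r$ is lower semicontinuous, because nonzero coordinates keep their signs under small perturbations. So all minima below are attained.

Let $\gamma:I\to B_R$ be a curve on an interval as in (O3). Its coordinates are monotone, so

$$\int_I\|\gamma'\|_1\le2R. \tag{B.2}$$

Each coordinate is either identically zero or never zero on $I$. For any $C^1$ function $\lambda(v)\ge0$, the chain rule therefore gives

$$\Big|\frac{d}{dv}Q(\gamma(v);\lambda(v))-\|\gamma(v)\|_1\lambda'(v)\Big|\le r(\gamma(v),\lambda(v))\,\|\gamma'(v)\|_1. \tag{B.3}$$

Below, $N_1,N_2,N_3$ depend only on the family.

*Part 1.* By (O1), choose a minimizer $\gamma(v)$ in the definition of $s_\lambda(v)$, definably in $(\theta,R,\lambda,v)$. Apply (O3), with bound $N_1$. On each interval $Q(\gamma(v);\lambda)=v$, so (B.3) with constant $\lambda$ gives $1/s_\lambda(v)\le\|\gamma'(v)\|_1$. By (B.2), the integral is at most $2N_1R$.

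*Part 2.* We proceed in three steps.

*Bands.* The set
$$V_\lambda=\{Q(\beta;\lambda):\beta\in B_R,\ r(\beta,\lambda)\le\delta\}=\{v:s_\lambda(v)\le\delta\}$$
is compact. By Part 1 its measure is at most $2N_1R\delta$. By (O2) it is a union of at most $N_2$ disjoint intervals $[\phi_j(\lambda),\psi_j(\lambda)]$, which we call bands and number from the bottom.

Whenever band $j$ exists, choose a point $z_j(\lambda)$ of least $\ell_1$ norm in
$$\{\beta\in B_R:\ r(\beta,\lambda)\le\delta,\ \ \phi_j(\lambda)\le Q(\beta;\lambda)\le\psi_j(\lambda)\},$$
definably in $(\theta,R,\delta,\lambda)$. Apply (O3) to the maps $\lambda\mapsto(\phi_j,\psi_j,z_j)$ and take a common refinement. This splits $[0,\infty)$ into at most $N_3$ points and $N_3$ open intervals. On each interval $I$, the number of bands is constant and these maps are as in (O3). In particular, the strips
$$\{(\lambda,v):\lambda\in I,\ \phi_j(\lambda)\le v\le\psi_j(\lambda)\}$$
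are disjoint and closed in $I\times\mathbb R$.

*Changes of band.* Put in $J$ the indices $0$ and $K$, and every $i$ for which $\mu_i$ is a dividing point. Fix an interval $I$. The remaining indices with $\mu_i\in I$ are consecutive. For each of them, both $u_i$ and $u_{i+1}$ are $\delta$-approximate at $\mu_i$. Let $j_i$ and $j_i'$ be the bands containing $Q(u_i;\mu_i)$ and $Q(u_{i+1};\mu_i)$. Since $D_i\ge0$, we have $j_i'\le j_i$.

Suppose that $i+1$ is also such an index. The connected curve $(\lambda,Q(u_{i+1};\lambda))$, $\lambda\in[\mu_{i+1},\mu_i]$, lies in the union of the strips, hence in one strip. So $j_{i+1}=j_i'$.

The band number thus never increases over $I$, and at most $N_2-1$ indices have $j_i'<j_i$. Add these to $J$, for every $I$. Then $|J|\le2+N_2N_3$. The other indices form at most $N_2N_3$ runs of consecutive indices, each with a single interval $I$ and a single band $j$.

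*Descent within a band.* For a run $a\le i\le b$, telescoping gives
$$\sum_{i=a}^bD_i=Q(u_a;\mu_a)-Q(u_{b+1};\mu_b)-\sum_{i=a+1}^b(\mu_{i-1}-\mu_i)\|u_i\|_1 .$$
For $a<i\le b$ and $\lambda\in[\mu_i,\mu_{i-1}]$, the choice of $z_j$ gives $\|u_i\|_1\ge\|z_j(\lambda)\|_1$. By (B.3) with $\lambda(v)=v$, and by (B.2), the last sum is therefore at least
$$\int_{\mu_b}^{\mu_a}\|z_j(\lambda)\|_1\,d\lambda\ \ge\ Q(z_j(\mu_a);\mu_a)-Q(z_j(\mu_b);\mu_b)-2R\delta .$$
Consequently,
$$\sum_{i=a}^bD_i\le\big[Q(u_a;\mu_a)-Q(z_j(\mu_a);\mu_a)\big]+\big[Q(z_j(\mu_b);\mu_b)-Q(u_{b+1};\mu_b)\big]+2R\delta .$$
Each bracket is a difference of two values in one band, so it is at most $2N_1R\delta$. Summing over the runs completes the proof. ∎

### Proof of Theorem 1

Let $C$ be the constant of Proposition 1. Take any finite $t$ with $1\le t\le T_R$. Then $\varepsilon\le R$, and $\lambda^0,\dots,\lambda^{t-1}$ are positive. Let $\mu_0>\dots>\mu_K$ be their distinct values. Assign each of the first $t-1$ steps to the value of $\lambda$ in force after it.

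Put $u_0=\beta^0$ and $u_{K+1}=\beta^{t-1}$. For $1\le i\le K$, let $u_i$ be the starting point of the forward step that lowers $\lambda$ to $\mu_i$. The steps assigned to $\mu_i$ lead from $u_i$ to $u_{i+1}$. By Step 2.1 and Lemma 1(2), each lowers $Q(\cdot;\mu_i)$ by at least $\xi$. Together with Lemma 1(1), this shows that Proposition 1(2) applies. Hence at most $CR\delta/\xi$ steps are assigned to indices outside $J$.

Now fix $i\in J$. Suppose that a forward step assigned to $\mu_i$ lowers the objective from $v_1$ to $v_2$. Every intermediate value is attained on its segment, so Lemma 1(2) gives
$$\int_{v_2}^{v_1}\frac{dv}{s_{\mu_i}(v)}\ge\frac{v_1-v_2}{3\bar r}\ge\frac{\xi}{3\delta}.$$
The intervals $(v_2,v_1)$ of different steps are disjoint. By Proposition 1(1), there are at most $3CR\delta/\xi$ such steps.

The total number $F$ of forward steps is thus at most $(C+3C^2)R\delta/\xi$. A backward step lowers $\|\beta\|_1$ by $\varepsilon$ and a forward step raises it by at most $\varepsilon$, so there are at most $F+1$ backward steps. Hence $t\le2F+2$. Since
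$$R\delta/\xi=R/\varepsilon+Rm\varepsilon/(2\xi)\ge1,$$
(4) follows with a larger constant. ∎

### Proof of Corollary 1

A proximal gradient step from $\beta$ to $\beta^+$ at $\lambda$ satisfies the standard inequalities
$$Q(\beta;\lambda)-Q(\beta^+;\lambda)\ge\tfrac{\bar m}2\|\beta^+-\beta\|_2^2,\qquad r(\beta^+,\lambda)\le2\bar m\|\beta^+-\beta\|_2\le4\bar mR .$$
So it lowers $Q$ by at least $r(\beta^+,\lambda)^2/(8\bar m)$.

Fix $\lambda$, and consider the steps with $\rho<r(\beta^+,\lambda)\le2\rho$. Their final objective values are at least $\rho^2/(8\bar m)$ apart. By the description of the bands, with $2\rho$ in place of $\delta$, these values lie in at most $N_2$ intervals of total length at most $4N_1R\rho$. There are thus at most $N_2+32N_1\bar mR/\rho$ such steps. Summing over $\rho=2^j\delta/2<4\bar mR$, $j\ge0$, shows that one grid point costs at most $1+O(\bar mR/\delta)$ steps.

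Since $r$ is 1-Lipschitz in $\lambda$, Proposition 1(2) applies, with $u_i$ and $u_{i+1}$ the first and last points at $\mu_i$. Use the preceding bound for $i\in J$. For $i\notin J$, every step except the last lowers $Q$ by at least $\delta^2/(32\bar m)$. There are at most $32C\bar mR/\delta$ such steps in all. ∎

### Proof of Corollary 2

For fixed $n$ and $p$, each of (5) and (6) is a definable family parametrized by the data and $\sigma$. Both satisfy $L(0)-\inf L\le1/2$. While $\lambda^t\ge0$, Step 2.1 and Lemma 1 give $Q(\beta^t;\lambda^t)\le Q(\beta^0;\lambda^0)=L(0)$. Every iterate with $\lambda^t>\lambda_{\min}$ therefore lies in $B_R$ with $R=1/(2\lambda_{\min})$. Apply Theorem 1 and Lemma 1(1). ∎

### A lattice counter

Theorems 2 and 3 use the same construction. Fix integers $k\ge2$ and $\nu\ge1$, and reals $H_1\ge H\ge4^k\nu$. Single out $k$ disjoint pairs $(a_i,b_i)$ of coordinates of $z\in\mathbb R^p$, and call the other coordinates *idle*. Define
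$$d_i=a_i-b_i,\qquad h_i=a_i+b_i,\qquad \tau_i=(h_i/H)^\nu,\qquad \pi_0=1,\qquad\pi_i=1-2d_i,$$
$$A_1=4,\qquad A_i=4^i\{(1-d_{i-1})(1-\tau_i)+d_{i-1}\tau_i\}\quad(2\le i\le k).$$

A *state* is an integer vector whose idle coordinates equal 1 and which satisfies
$$b_i\ge1,\quad d_i\in\{0,1\}\quad(1\le i\le k),\qquad h_1\le H_1,\qquad h_i\le H\quad(i\ge2).$$
At a state, $0\le A_i\le4^i$ and $A^*:=\max_iA_i\ge4$.

Each pair has two moves that keep $d_i\in\{0,1\}$. The *up move* adds 1 to $a_i$ if $d_i=0$, and to $b_i$ if $d_i=1$. The *down move* subtracts 1 from the other coordinate of the pair. Either move reverses $\pi_i$. The *right* move of pair $i$ is up if $\pi_{i-1}=1$ and down if $\pi_{i-1}=-1$. The other move is *wrong*. For a vector $g$, write $g_i^\uparrow$ and $g_i^\downarrow$ for its entries at the coordinates changed by the up and down moves.

**Lemma 2**—Let $\lambda>\lambda_{\min}$ and $\kappa>0$. Suppose that the following hold at every state $z$, where $g=(\nabla L(\varepsilon z)+\mathbf 1)/\kappa$.

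- (C1) Each right move lowers $Q(\varepsilon z;\lambda)$ by more than $\xi$, and each wrong move raises it.
- (C2) For all $i$, we have $|g_i^\uparrow+A_i|\le1/4$, $|g_i^\downarrow-A_i|\le1/4$ and $\pi_{i-1}(g_i^\uparrow+g_i^\downarrow)<0$.
- (C3) All entries of $\nabla L(\varepsilon z)$ are negative, and no idle coordinate attains the maximum or the minimum of $g$.

If Algorithm 1 reaches $(\varepsilon\mathbf 1,\lambda)$, then its next $(H_1/2)(H/4\nu)^{k-1}$ or more steps keep $\beta^t/\varepsilon$ among the states and leave $\lambda$ unchanged.

### Proof of Lemma 2

At a state, the backward candidate is at the largest entry of $g$. The forward candidate is at the smallest entry, and increases that coordinate. By (C2) and (C3), these candidates are the down move of some pair $j$ and the up move of some pair $i$, with $A_i,A_j\ge A^*-1/2$.

If the down move of $j$ is right, it is accepted by (C1). If it is wrong, it is rejected and the up move of $i$ is made. In that case $\pi_{j-1}=1$, and the choice of the candidates gives
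$$g_i^\uparrow+g_i^\downarrow\le g_j^\uparrow+g_j^\downarrow<0 .$$
So $\pi_{i-1}=1$ and the up move is right. By (C1), it does not change $\lambda$. In all cases, the algorithm makes the right move of some pair $i$ with

$$A_i\ge A^*-1/2\ge7/2. \tag{B.4}$$

Suppose that $i\ge2$. On $[0,H]$, $\tau_i$ is a $(\nu/H)$-Lipschitz function of $h_i$. For an up move, (B.4) gives $1-\tau_i\ge4^{-k}$, so $H-h_i\ge1$. For a down move, it gives $h_i\ge H\tau_i\ge7/2$. In either case the new point is a state.

Hence the algorithm can leave the states only when $h_1$ passes $H_1$. It must eventually do so, since there are finitely many states and $Q$ strictly decreases. Let $n_i$ count the moves of pair $i$ before that step. Pair 1 only moves up, so $n_1-1=\lfloor H_1\rfloor-3\ge H_1/2$.

Just before a pair $i<k$ moves, (B.4) gives $A_{i+1}\le4^i+1/2<4^{i+1}/3$. Thus $\tau_{i+1}>2/3$ if $d_i=0$, and $\tau_{i+1}<1/3$ if $d_i=1$. Since $d_i$ alternates, pair $i+1$ moves at least $H/(3\nu)$ times between consecutive moves of pair $i$. As $H\ge12\nu$, it follows that $n_{i+1}-1\ge(n_i-1)H/(4\nu)$. Induction on $i$ completes the proof. ∎

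To obtain (C1) and (C2), take positive numbers with $\eta_1\le1/8$ and $4H\eta_{i+1}\le\eta_i$, and put

$$\Psi(z)=\sum_{i=1}^k\big\{A_id_i(d_i-1)-\eta_i\pi_{i-1}h_i\big\}. \tag{B.5}$$

The terms $A_id_i(d_i-1)$ vanish at a state and after any move from it. A move of pair $i$ changes summand $i$ by $-\eta_i$ if it is right, and by $\eta_i$ if it is wrong. It changes summand $i+1$ by at most $2\eta_{i+1}H\le\eta_i/2$ in absolute value. Therefore

$$\text{right moves lower }\Psi\text{, and wrong moves raise it, by at least }\eta_k/2. \tag{B.6}$$

At a state, $\partial\Psi/\partial h_i=-\eta_i\pi_{i-1}$ and $\partial\Psi/\partial d_i=-\pi_iA_i+2\eta_{i+1}h_{i+1}$, where the last term is absent for $i=k$. Hence

$$\begin{aligned}(\nabla\Psi)_i^\uparrow&=-A_i+2\pi_i\eta_{i+1}h_{i+1}-\eta_i\pi_{i-1},\\ (\nabla\Psi)_i^\downarrow&=\phantom{-}A_i-2\pi_i\eta_{i+1}h_{i+1}-\eta_i\pi_{i-1}.\end{aligned} \tag{B.7}$$

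These entries are within $3\eta_i/2\le3/16$ of $-A_i$ and $A_i$, and their sum is $-2\eta_i\pi_{i-1}$.

### Proof of Theorem 2

Take $p=2k$, $\nu=1$, and
$$H_1=\frac1{k\varepsilon},\qquad H=\min\Big\{H_1,\ \frac14\Big(\frac{\varepsilon^2}{32\xi}\Big)^{1/(k-1)}\Big\},\qquad\eta_i=\frac{(4H)^{1-i}}8,$$
with $H=H_1$ if $\xi=0$. For small $c$, we have $H\ge4^k$ and $\varepsilon^2\eta_k/2>\xi$. We modify $\Psi$ twice.

First, fix a compactly supported semialgebraic $C^2$ function $\chi$ equal to the identity on $[-2,2]$. Throughout (B.5), including inside $A_i$ and $\pi_i$, replace $d_i$ by $\chi(d_i)$, and for $i\ge2$ replace $h_i$ by $H\chi(h_i/H)$. Nothing changes near the states or near the points one move away from them. The term $\eta_1h_1$ is linear, and $\eta_iH\le1$ for $i\ge2$. So all second derivatives are now bounded in terms of $k$ alone.

Second, let $v_0=0$ and $v_j=e_1+\dots+e_j$. At each $v\in\{0,1\}^p\setminus\{\mathbf 1\}$, add an affine function multiplied by a fixed semialgebraic $C^2$ bump of radius $1/2$ that equals 1 near $v$. Choose the affine functions so that
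$$\Psi(v)=\Psi(\mathbf 1)+p-\max\{\|v\|_1,1\},\qquad\nabla\Psi(v_j)=-e_{j+1}\quad(0\le j<p).$$
Their coefficients can be taken semialgebraic in $H$ and bounded in terms of $k$. The only moves affected are the down moves from $\mathbf 1$. These are wrong, and now raise $\Psi$ by 1. So (B.6) and (B.7) still hold.

Set $L(\beta)=-\sum_l\beta_l+\varepsilon^2\Psi(\beta/\varepsilon)$. This is a semialgebraic family with parameters $(\varepsilon,H)$, and (2) holds with $m$ depending only on $k$.

Initialization gives $\beta^0=\varepsilon v_1$ and $\lambda^0=1$. On the nonnegative orthant, $Q(\varepsilon z;1)=\varepsilon^2\Psi(z)$. At $\varepsilon v_j$ with $1\le j<p$, no backward step lowers $Q$. The forward step goes to $\varepsilon v_{j+1}$ and lowers $Q$ by $\varepsilon^2>\xi$. So the algorithm reaches $(\varepsilon\mathbf 1,1)$.

For small $\varepsilon$, (B.6) and (B.7) give (C1)–(C3) with $\kappa=\varepsilon$. All states satisfy $\|\varepsilon z\|_1\le1$. By Lemma 2,
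$$T_1\ge(H_1/2)(H/4)^{k-1}\ge c\min\{\varepsilon/\xi,\varepsilon^{-k}\},$$
after decreasing $c$ if necessary. ∎

### Realizing polynomials by data

It is classical that the Taylor coefficients of sigmoid ridge functions generate polynomials (Pinkus, 1999). We need an exact version in which all observations have equal weight.

**Lemma 3**—Let $P$ be an odd polynomial on $\mathbb R^p$ and $K\ge\deg P$. There are vectors $X_1,\dots,X_n$ such that
$$\sum_{i=1}^n\{S(X_i^\top\beta)-1/2\}=P(\beta)+E(\beta),$$
where $E(\beta)=O(\|\beta\|_1^{K+1})$ and $\nabla E(\beta)=O(\|\beta\|_1^K)$ as $\beta\to0$.

### Proof of Lemma 3

Let $\mathcal P$ be the space of odd polynomials of degree at most $K$. Let $\Gamma(X)\in\mathcal P$ be the Taylor polynomial of order $K$ of $S(X^\top\beta)-1/2=\frac12\tanh(X^\top\beta/2)$.

All odd Taylor coefficients of $\tanh$ are nonzero. By scaling $X$, a linear functional that vanishes on the range of $\Gamma$ must vanish on $(X^\top\beta)^j$ for all $X$ and all odd $j\le K$. These powers span $\mathcal P$, so the functional is zero. Since $\Gamma(0)=0$, the directional derivatives of $\Gamma$, taken at all points, also span $\mathcal P$.

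With $d=\dim\mathcal P$, the map $(X_1,\dots,X_d)\mapsto\sum_i\Gamma(X_i)$ therefore has a surjective derivative somewhere, and its range contains an open set. The finite sums of values of $\Gamma$ form an additive group, because $\Gamma(-X)=-\Gamma(X)$. A subgroup of $\mathcal P$ with nonempty interior equals $\mathcal P$, so it contains $P$. The bounds on $E$ follow from analyticity. ∎

### Proof of Theorem 3

*The loss.* Choose an odd $\nu\ge3$ with $k(1-1/\nu)>\alpha$. Put $q=k+1$ and $M=2k+9$. Coordinates $1,\dots,q$ and $p$ are idle, and the other $2k$ form the pairs.

Let $\Psi_u$ denote the polynomial (B.5), without the modifications of the preceding proof, with $\tau_i=u^{\nu-1}h_i^\nu$ and $\eta_i=u^{2i}$. With $u=(\beta_1+\dots+\beta_q)/q$, define
$$V(\beta)=\beta_p^2\,u^5\,\Psi_u(\beta/u),$$
$$U(\beta)=(\beta_1-\beta_2)^2\beta_1^{M-2}-(\beta_1-\beta_p)^2\sum_{j=1}^{p-1}\beta_j^2\beta_{j+1}(\beta_j-\beta_{j+1})^2 .$$
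The term $U$ will lead the algorithm to $\varepsilon\mathbf 1$. From then on $u=\varepsilon$, which lets a fixed loss read the step size from the iterate.

The denominators in $\Psi_u(\beta/u)$ divide $u^4$, so $V$ is a polynomial divisible by $\beta_p^2$. Since $\nu$ is odd, $\Psi_u(\beta/u)$ is even in $\beta$, and $V$ is odd. The polynomial $U$ is odd as well. Apply Lemma 3 with $P=-\sum_l\beta_l+U+V$ and $K=\nu(M+1)$ to obtain $X_1,\dots,X_n$. These vectors do not depend on $\varepsilon$.

For (6), take any labels $y_i$ and covariates $-y_iX_i$. For (5), take $n$ censored subjects with covariates $-\sigma X_i$, and one uncensored subject with covariate $0$ and the smallest observed time. For general weights, multiply the $l$th covariate by $w_l$.

In both cases the loss is a constant plus a positive multiple of $P+E$. When $\xi=0$, such a change preserves the iterates and only rescales $\lambda$. So we may take $L=P+E$ and $\lambda_{\min}<1$.

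Set $H=H_1=\varepsilon^{1/\nu-1}$ and $\eta_i=\varepsilon^{2i}$. For small $\varepsilon$ these meet the requirements of Lemma 2 and (B.5), and then $\Psi=\Psi_\varepsilon$. All points considered below have norm $O(\varepsilon^{1/\nu})$. At these points $E$ and $\nabla E$ are uniformly $O(\varepsilon^{M+1})$.

*Reaching the first state.* Since $\nabla L(0)=-\mathbf 1$, the tie rule gives $\beta^0=\varepsilon e_1$, and
$$(1-\lambda^0)\varepsilon=\varepsilon^M(1+O(\varepsilon)). \tag{B.8}$$
In particular, $\lambda^0>\lambda_{\min}$ for small $\varepsilon$. On the nonnegative orthant,
$$Q(\beta;\lambda^0)=U+V+E-(1-\lambda^0)\textstyle\sum_l\beta_l. \tag{B.9}$$

Again let $v_j=e_1+\dots+e_j$. The sum in $U$ vanishes on $\{0,\varepsilon\}^p$. So $U\ge0$ there, with $U(\varepsilon v_1)=\varepsilon^M$ and $U(\varepsilon v_j)=0$ for $j\ge2$. Both $V$ and $\nabla V$ vanish where $\beta_p=0$, and $V(\varepsilon\mathbf 1)<0$. Differentiating $U$ gives
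$$\nabla L(\varepsilon v_j)=-\mathbf 1-\varepsilon^6e_{j+1}+O(\varepsilon^{M-1})\qquad(1\le j<p).$$

At $\varepsilon v_1$, the backward step leaves $Q$ unchanged, by the definition of $\lambda^0$, and is rejected. At $\varepsilon v_j$ with $2\le j<p$, every backward step raises $Q$, by (B.8) and (B.9). For $1\le j<p$, the forward step goes to $\varepsilon v_{j+1}$ and lowers $Q$, so it leaves $\lambda$ unchanged. The algorithm thus reaches $(\varepsilon\mathbf 1,\lambda^0)$.

*Running the counter.* Let $\beta=\varepsilon z$, where $z$ is a state or is one move away from a state. Then $\beta_1=\beta_2=\beta_p=u=\varepsilon$. Hence $U=0$, $\nabla U=0$ and $V=\varepsilon^7\Psi(z)$.

By (B.8) and (B.9), a move changes $Q$ by $\varepsilon^7$ times the change in $\Psi$, plus $O(\varepsilon^M)$. Since $\varepsilon^M=o(\varepsilon^7\eta_k)$, (B.6) gives (C1).

Take $\kappa=\varepsilon^6$. At a state, the paired entries of $g$ equal those of $\nabla\Psi$ up to $O(\varepsilon^{M-5})=o(\eta_k)$. So (B.7) gives (C2). It also shows that the largest and smallest paired entries are $\pm A^*+O(\varepsilon^2)$.

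It remains to examine the idle entries. At a state, $\Psi=O(\varepsilon^2H)=O(\varepsilon)$, so $g_p=2\Psi+O(\varepsilon^{M-5})=O(\varepsilon)$. With the paired coordinates of $\beta$ held fixed, $u\,\partial d_i/\partial u=-d_i$. Applying $u\,\partial/\partial u$ to $A_id_i(d_i-1)$ at a state therefore gives $-A_id_i$. Applying it to $\eta_i\pi_{i-1}h_i$ gives $O(\varepsilon^{2i}H)=O(\varepsilon)$. Thus, for $l\le q$,
$$g_l=-\frac1q\sum_{i=1}^kA_id_i+O(\varepsilon),\qquad |g_l|\le\frac{k}{k+1}A^*+O(\varepsilon)\le A^*-\frac4{k+1}+O(\varepsilon).$$
No idle entry is extreme, and $\nabla L=-\mathbf 1+O(\varepsilon^6)$. This proves (C3).

By Lemma 2, the algorithm makes at least
$$\tfrac12(4\nu)^{1-k}\,\varepsilon^{-k(1-1/\nu)}$$
steps at $\lambda^0$, all within distance $O(\varepsilon^{1/\nu})$ of the origin. This exceeds $\varepsilon^{-\alpha}$ for all small $\varepsilon$. ∎
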